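# ADMISSIBILITY OF SINGLE-STEP PROCEDURES FOR LINEARLY DEPENDENT COMPARISONS, AND A STEIN EFFECT IN DIMENSION SIX

Claude

*Autonomous unpublished manuscript*

The oldest multiple comparison problems have more hypotheses than parameters. Tukey's method examines all pairwise differences of a set of means, and Scheffé's examines all contrasts. The admissibility theorem of Cohen and Sackrowitz [*Ann. Statist.* **33** (2005) 126–144] for the single-step procedure requires a nonsingular covariance matrix and covers neither method.

We ask whether linear dependence among the endpoints can make the single-step procedure inadmissible. The data are normal with known covariance, and each null hypothesis says that a linear function of the mean is nonpositive. A false rejection costs 1, a false acceptance costs $b$, and losses are summed or integrated over the family. All standardized statistics are compared with one critical value $C>0$. Let $C_b$ be the critical value of level $b/(1+b)$, the level prescribed by Lehmann's theory of unbiased procedures. We prove the following.

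(i) For every finite family, however dependent, the procedure is admissible for all $b$ and $C$.

(ii) For the uniformly weighted family of all linear functions in a space of dimension $D\ge2$, it is admissible if and only if $C>C_b$, or $C=C_b$ and $D\le5$.

(iii) When orthogonal families of type (ii) are combined, their dimensions add. Admissible procedures for independent experiments can therefore be jointly inadmissible.

In case (ii) with $D\ge6$ and $C\le C_b$ we exhibit a simple better procedure that makes no additional rejections.

*AMS 2000 subject classifications.* 62C15, 62J15, 62F03.

*Key words and phrases.* Single-step procedure, admissibility, pairwise comparisons, Scheffé's method, least significant difference, additive loss, Stein effect.

## 1. Introduction

In the analysis of variance the endpoints to be tested are usually linearly dependent. A layout with $k$ treatments has $k(k-1)/2$ pairwise differences and a continuum of contrasts, all determined by $k-1$ parameters. The standard single-step methods compare each standardized estimate with a fixed critical value. They include Tukey's method, the least significant difference (LSD) method and the method of Scheffé (1953). See Hochberg and Tamhane (1987).

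Lehmann (1957) studied such problems by adding the losses of the component tests. If a false rejection costs 1 and a false acceptance costs $b$, his theory leads to testing each hypothesis at level $b/(1+b)$, and gives an optimum among unbiased procedures. Spjøtvoll (1972) and Bohrer (1979) obtained optimality results under a bound on the expected number of errors. Duncan (1961, 1965) derived single-step procedures as Bayes rules for normal priors. Empirical Bayes versions, in which the critical value decreases as the observed means spread out, appear in Waller and Duncan (1969) and Lewis and Thayer (2004). Shaffer (2006) reviews this work. It does not tell us whether Lehmann's procedure is admissible among all procedures, or whether a data dependent critical value can beat it everywhere.

Cohen and Sackrowitz (CS) (2005a) took up unrestricted admissibility for additive loss. They showed that the one-sided single-step procedure is admissible when the covariance matrix is nonsingular and intraclass with correlation $\rho\ge-1/b$. Their proof moves the means away from zero one at a time, which is impossible for pairwise differences. CS (2005b, 2008) showed that various stepwise procedures are inadmissible. More recently, Ghosh and Chakrabarti (2026) obtained vector loss admissibility, and a limit of Bayes property for additive loss, for residual based step-down procedures with positive definite covariance.

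In this paper we keep the model, the one-sided composite hypotheses and the additive loss of CS (2005a), and allow the endpoints to be linearly dependent. The covariance is known and the critical value $C>0$ is common to all tests. Write $C_b=\Phi^{-1}(1/(1+b))$, so that $C=C_b$ is Lehmann's procedure. The main results are these.

RESULT 1.1. For any finite family of endpoints and any $b$, the single-step procedure is admissible. This covers the known variance forms of the Tukey, Tukey–Kramer and LSD methods for any number of treatments.

RESULT 1.2. For all contrasts among $k\ge3$ treatments, uniformly weighted, the procedure is admissible if $C>C_b$ and inadmissible if $C<C_b$. If $C=C_b$, it is admissible exactly when $k\le6$.

RESULT 1.3. For several orthogonal families of all contrasts, the same criterion holds with the total degrees of freedom in place of $k-1$. For instance, let $b<1$ and take three independent experiments with three treatments each. Lehmann's procedure is admissible for any two of them together and inadmissible for all three.

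The case $C>C_b$ is easy and rests on known ideas. Our contribution lies in the range $C\le C_b$, where finite and infinite families behave differently.

Results 1.2 and 1.3 are analogues of the phenomenon of Stein (1956), with critical dimension six. Stein-type effects in testing were found earlier by Portnoy and Stein (1971), for an invariant test of a single hypothesis, and by CS (2005b), for the step-up procedure. Here the effect occurs for the ordinary fixed level $z$-tests.

Section 2 gives the model and the risk, and Section 3 describes the procedures. Section 4 contains the admissibility results. Section 5 contains the inadmissibility results and the resulting classification. The proofs are in the Appendix.

## 2. Models and preliminaries

### 2.1. Models

Let $X$ be $d$-variate normal with unknown mean $\theta\in\mathbb R^d$ and covariance $I$. Any known positive definite covariance can be reduced to this form. Each unit vector $u$ defines an endpoint $u'\theta$, a statistic $u'X$ of variance 1, and a testing problem

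$$H_u:u'\theta\le0\quad\text{vs}\quad K_u:u'\theta>0. \tag{2.1}$$

A *family* is a nonzero finite Borel measure $m$ on the unit sphere. It specifies which hypotheses are tested and how they are weighted. Including both $u$ and $-u$ gives the usual three decisions: positive, negative or undetermined. Three kinds of family are of interest.

(I) *Finite families.* Here $m$ has finite support. Every correlation matrix $\Sigma$ is the Gram matrix of some unit vectors. This case therefore includes problem (2.3) of CS (2005a) for an arbitrary $\Sigma$, with the mean vector restricted to the range of $\Sigma$. Examples are all pairwise differences, with equal or unequal sample sizes, and deviations from the grand mean. In a balanced layout the latter have the extreme intraclass correlation $-1/(k-1)$.

(II) *Complete families.* Here $m$ is the uniform distribution $\sigma_V$ on the unit sphere of a subspace $V$ of dimension at least 2. For all contrasts among $k$ treatments, $\dim V=k-1$.

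(III) *Orthogonal families.* Here

$$m=m_0+\sum_{j=1}^n\tau_j\sigma_{V_j},\qquad n\ge0,\quad \tau_j>0. \tag{2.2}$$

The subspaces $V_1,\dots,V_n$ are mutually orthogonal, with dimensions $d_j\ge2$. The measure $m_0$, possibly zero, has finite support orthogonal to every $V_j$. We put $D=\sum d_j$. This describes independent experiments, or the effects of a balanced factorial design, when some are analyzed by all contrasts and the others by finitely many comparisons. Cases (I) and (II) are included.

### 2.2. Preliminaries

A procedure $\psi$ is a jointly measurable function $\psi_u(x)\in[0,1]$, the probability of rejecting $H_u$ when $X=x$. For $b>0$ its risk is

$$R(\psi,\theta)=\int\bigl\{1(u'\theta\le0)\,E_\theta\psi_u+b\,1(u'\theta>0)\,(1-E_\theta\psi_u)\bigr\}\,m(du). \tag{2.3}$$

For counting measure this is the additive risk of CS (2005a). A procedure is admissible if no other procedure has risk as small for all $\theta$ and smaller for some $\theta$. Competitors may be randomized and may use all of $X$.

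Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$w(t)=\begin{cases}b,&t>0,\\-1,&t\le0,\end{cases}\qquad G(s)=\int w(t)\varphi(s-t)\,dt=(1+b)\Phi(s)-1.$$

Then $C_b$ is the unique zero of $G$, and $C_b>0$ if and only if $b<1$. We write $P_ux=x-(u'x)u$, and $x_V$ for the projection of $x$ on a subspace $V$.

## 3. Some procedures for dependent endpoints

### 3.1. Single-step

Fix $C>0$.

PROCEDURE 3.1. Reject $H_u$ when $u'X>C$.

We denote this procedure by $\psi^C$. The methods of Tukey and Scheffé choose $C$ to control the familywise error rate. The LSD method fixes the level $\alpha=1-\Phi(C)$ of each test. Every $\psi^C$ is Lehmann's procedure for exactly one cost, namely $b=\alpha/(1-\alpha)$. The condition $C>C_b$ says that $b$ exceeds this cost.

### 3.2. An adaptive critical value

Fix $\kappa>0$.

PROCEDURE 3.2. Reject $H_u$ when

$$u'X>C+\frac{\kappa d}{d+|X|^2-(u'X)^2}.$$

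The critical value is raised most when the directions orthogonal to $u$ show little signal. In this respect the procedure resembles the empirical Bayes rules mentioned in Section 1. It rejects only hypotheses that $\psi^C$ rejects, so it inherits any bound on the familywise error rate of $\psi^C$.

## 4. Admissibility of single-step

THEOREM 4.1. *Let $m$ be any family. If $C>\max(0,C_b)$, then $\psi^C$ is admissible. If in addition $b<1$, it is proper Bayes.*

The Bayes assertion is the normal prior calculation of Duncan (1961), made for a loss of the present type by Lewis and Thayer (2004). For $b\ge1$ we adapt the local argument of CS (2005a). No proper normal prior yields $\psi^C$ when $0<C\le C_b$. Nevertheless the following holds.

THEOREM 4.2. *Let $m$ have finite support. Then $\psi^C$ is admissible for every $C>0$ and every $b>0$.*

In particular, no empirical Bayes or shrinkage rule can dominate the LSD method for pairwise comparisons under (2.3), however many treatments there are.

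REMARK 4.3. Some condition on the critical values is needed once the endpoints are dependent. If the same $u$ is tested twice with different critical values, the average of the two tests is randomized, and the $z$-test of the same size is better. Next suppose $C<0$ and $b<1$, and let $u$ and $-u$ have equal weight. Then both hypotheses are sometimes rejected, although accepting both always costs less.

THEOREM 4.4. *Let $W$ be a subspace of dimension at most 5. Suppose $m=m_W+m_0$, where $m_W$ is any finite measure on the unit sphere of $W$ and $m_0$ has finite support in $W^\perp$. If $C=C_b>0$, then $\psi^C$ is admissible.*

These theorems are proved in Appendix A.1.

## 5. Inadmissibility of single-step

THEOREM 5.1. *Let $V_1,\dots,V_n$, $n\ge1$, be mutually orthogonal subspaces, each of dimension at least 2, with total dimension $D$. Suppose $m\ge\tau\sum_j\sigma_{V_j}$ for some $\tau>0$. In each of the following cases some procedure has strictly smaller risk than $\psi^C$ at every $\theta$:*

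(a) $0<C<C_b$;

(b) *$C=C_b>0$ and $D\ge6$.*

For a single complete family the improvement has a simple form, and it does not fade as the dimension grows.

THEOREM 5.2. *Let $0<C\le C_b$. There are constants $\kappa,c>0$, depending only on $b$ and $C$, with the following property. If $d\ge6$ and $m$ is the uniform distribution on the unit sphere of $\mathbb R^d$, then Procedure 3.2, denoted by $\psi^*$, satisfies*

$$R(\psi^C,\theta)-R(\psi^*,\theta)\ge c\,(1+|\theta|^2/d)^{-5/2}\qquad\text{for all }\theta.$$

These theorems are proved in Appendix A.2. Theorems 4.1, 4.2, 4.4 (with $W=V_1\oplus\dots\oplus V_n$) and 5.1 together give the classification.

COROLLARY 5.3. *Let $m$ be an orthogonal family (2.2), and let $C>0$ and $b>0$. Then $\psi^C$ is admissible if and only if at least one of the following holds:*

(i) $C>C_b$;

(ii) *$C=C_b$ and $D\le5$;*

(iii) $D=0$.

Results 1.1–1.3 are special cases. In the example of Result 1.3 each experiment contributes 2 to $D$.

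REMARK 5.4. The number six has a heuristic explanation. In estimation, the cost of tapering a flat prior by a radial function $h$ is of order $\int r^{d-1}(h'^2/h)\,dr$. It can be made small exactly when $d\le2$; see Brown (1971). In the present problem, at $|\theta|=r$ only a fraction of order $1/r$ of the contrasts are in doubt. A unit step along such a contrast changes $r$ by only $O(1/r)$, and this factor enters squared. Thus $d$ is replaced by $d-3$. In a finite family the taper can be made flat across each null boundary, and the cost all but disappears.

REMARK 5.5. We do not classify general infinite families, and we do not treat unknown variance. We also do not know whether the procedure in Theorem 4.2 is always proper Bayes when $C\le C_b$.

## APPENDIX

For a competing procedure $\psi$ put $\delta_u=\psi_u-\psi^C_u$ and $\beta_u(\theta)=E_\theta\delta_u(X)$. Then $|\delta_u|\le1$ and

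$$\delta_u(x)(u'x-C)\le0. \tag{A.1}$$

The gain in risk is

$$\Delta(\theta)=R(\psi^C,\theta)-R(\psi,\theta)=\int w(u'\theta)\beta_u(\theta)\,m(du).$$

The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on $\theta$.

### A.1. Proofs of Theorems 4.1, 4.2 and 4.4

Throughout this subsection we assume $\Delta\ge0$ everywhere. It suffices to show that $\delta_u=0$ a.e. for $m$-almost every $u$, since then $\Delta\equiv0$.

PROOF OF THEOREM 4.1. For $0<s<1$ let $\pi_s$ be the prior $N(0,s^2(1-s^2)^{-1}I)$. The posterior probability of $K_u$ is $\Phi(su'x)$, and

$$(1-s^2)^{-d/2}\int\Delta\,d\pi_s=\int E_0\bigl\{\delta_u(X)\,e^{s^2|X|^2/2}\,G(su'X)\bigr\}\,m(du). \tag{A.2}$$

If $b<1$, take $s=C_b/C$. Then $G(su'x)$ has the sign of $u'x-C$. By (A.1), $\psi^C$ is the essentially unique Bayes procedure.

If $b\ge1$, then $G(sC)>0$. Add to (A.2) the nonnegative quantity

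$$G(sC)\Delta(0)=-G(sC)\int E_0\delta_u\,m(du),$$

divide by $s$, and let $s\to0$. For $s\le1/2$ the integrand is dominated by $K(1+|X|^2)e^{|X|^2/8}$. We obtain

$$0\le(1+b)\varphi(0)\int E_0\{\delta_u(X)(u'X-C)\}\,m(du).$$

Now (A.1) gives the conclusion. □

The other two theorems need three lemmas. The first is a form of the boundedness of successive projections on finitely many hyperplanes [Aharoni, Duchet and Wajnryb (1984)]. We include a proof.

LEMMA A.1. *Let $U$ be a finite set of unit vectors. There is a compact convex set $B$, with $0$ in its interior, such that $P_u\theta+tu\in B$ whenever $\theta\in B$, $u\in U$ and $|t|\le1$.*

PROOF. Let $L$ range over the subspaces spanned by subsets of $U$, including $\{0\}$. There are finitely many, so for some $\gamma>0$ and all $L$, $u\in U$ and $\theta$,

$$|\theta_{L+\mathbb Ru}|^2\le\gamma\{|\theta_L|^2+(u'\theta)^2\}.$$

Set $c_0=0$ and $c_{l+1}=c_l+\gamma(c_l+2)$, and define

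$$f_L(\theta)=|\theta|^2-|\theta_L|^2+c_{\dim L},\qquad f=\max_Lf_L.$$

The function $f$ is convex and $f(\theta)\ge|\theta|^2$. Let $\eta=P_u\theta+tu$ with $|t|\le1$. We claim that $f(\eta)\le f(\theta)$. Fix $L$, of dimension $l$.

- If $u\in L$, then $f_L(\eta)=f_L(\theta)$.
- If $u\notin L$ and $|\eta_L|^2\ge c_l+1$, then $f_L(\eta)\le|\eta|^2-1\le|\theta|^2$.
- Otherwise put $L'=L+\mathbb Ru$. Then $|\eta_{L'}|^2\le\gamma(c_l+2)$, so $f_L(\eta)\le|\eta|^2+c_l\le f_{L'}(\eta)=f_{L'}(\theta)$.

This proves the claim. Take $B=\{f\le f(0)+1\}$. □

LEMMA A.2. *Let $Q\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $M>0$ and $N\ge3$. There are $\ell$ and $r_0$ with the following property. If $F$ is entire, real on $\mathbb R^d$, and $|F(\theta)|\le Me^{|\theta|^2/2}$ on $\mathbb C^d$, then for $r\ge r_0$,*

$$\sup_{rQ}(|F|+|\nabla F|)\le r^\ell\Bigl\{\int_{rQ}|F|+e^{-r^N}\Bigr\}.$$

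PROOF. We use Markov's inequality for convex bodies [Wilhelmsen (1974)]. It states that every real polynomial $p$ of degree at most $n$ satisfies $\sup_Q|\nabla p|\le Kn^2\sup_Q|p|$, with $K$ depending only on $Q$. Hence $|p|\ge\frac12\sup_Q|p|$ on the set obtained by shrinking $Q$ by a factor $cn^{-2}$ toward a maximum point of $|p|$. It follows that

$$\sup_Q(|p|+|\nabla p|)\le Kn^{2d+2}\int_Q|p|. \tag{A.3}$$

By scaling, (A.3) holds on $rQ$ with the same $K$ for every $r\ge1$.

Let $p$ be the Taylor polynomial of $F$ at $0$ of degree $n=\lceil2r^N\rceil$, and let $r_1=1+r\sup_Q|\theta|$. For complex $\theta$ with $|\theta|\le r_1$, apply Cauchy's estimate to $s\mapsto F(s\theta)$ on the circle $|s|=e$. The homogeneous term of degree $j$ is at most $Me^{4r_1^2-j}$ in modulus, so

$$|F-p|\le Me^{4r_1^2-n}\qquad\text{for }|\theta|\le r_1.$$

A second use of Cauchy's estimate gives the same bound for $|\nabla(F-p)|$ on $rQ$. For large $r$ this bound is below $e^{-r^N}$. Combining it with (A.3) on $rQ$ proves the lemma. □

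Now assume $0<C\le C_b$, so that $b<1$ and $|w|\le1$. Let $m=m_W+m_0$ as in Theorem 4.4, where $W=\{0\}$ is allowed. Write $\theta=(\zeta,\eta)\in W\times W^\perp$. Let $U$ be the support of $m_0$, and let $m_u$ be the mass of $m_0$ at $u$. Define

$$\Delta_W(\theta)=\int w(u'\zeta)\beta_u(\theta)\,m_W(du),$$

$$\Lambda(\theta)=\Delta_W(\theta)+\sum_{u\in U}m_u\,w(u'\eta)\,e^{Cu'\eta-(u'\eta)^2/2}\,\beta_u(P_u\theta).$$

With $t=u'\theta$ we have $\beta_u(\theta)=E_{P_u\theta}\{\delta_ue^{tu'X-t^2/2}\}$. By (A.1), therefore,

$$\Lambda=\Delta+\sum_{u\in U}m_u\Gamma_u,\qquad\Gamma_u(\theta)=|w(t)|\,e^{-t^2/2}\,E_{P_u\theta}\bigl\{|\delta_u|\,|e^{tu'X}-e^{tC}|\bigr\}. \tag{A.4}$$

Thus $\Lambda\ge0$. Moreover, if $\Lambda=0$ a.e., then $\delta_u=0$ a.e. for every $u\in U$.

Put $a=(C/C_b)^2\in(0,1]$ and $g(\eta)=e^{(1-a)|\eta|^2/2}$. Let $B\subset W^\perp$ be the set given by Lemma A.1 for $U$. Integration over a space of dimension zero means evaluation.

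LEMMA A.3. *For each $N\ge3$ there is $r_0$ such that, for all $r\ge r_0$ and all $\zeta$,*

$$\frac12\int_{rB}g(\eta)\Lambda(\zeta,\eta)\,d\eta\le\int_{rB}g(\eta)\Delta_W(\zeta,\eta)\,d\eta+e^{-r^N}. \tag{A.5}$$

PROOF. If $U$ is empty, then $\Lambda=\Delta_W\ge0$ and there is nothing to prove. Otherwise fix $\zeta$ and omit it from the notation. No constant below depends on it. Hyperplanes $u^\perp$ are taken within $W^\perp$.

First we reduce the integral of $\Lambda-\Delta_W$ to integrals over these hyperplanes. For $u\in U$ write $\eta=\xi+tu$ with $\xi\perp u$. The $u$th term of $g(\Lambda-\Delta_W)$ is

$$m_u\,g(\xi)\beta_u(\xi)\,w(t)e^{Ct-at^2/2}.$$

The integral of $w(t)e^{Ct-at^2/2}$ over the real line is a multiple of $G(C/\sqrt a)=G(C_b)=0$. By Lemma A.1, if the line $\{\xi+tu\}$ meets $rB$, then $rB$ contains its segment $|t|\le r$. Consequently

$$\int_{rB}g(\Lambda-\Delta_W)\le Ke^{-ar^2/4}\sum_{u\in U}\int_{u^\perp\cap rB}m_u\,g(\xi)|\beta_u(\xi)|\,d\xi. \tag{A.6}$$

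Next we bound the right side in terms of $\Lambda$. The hyperplanes $u^\perp$ cut $B$ into finitely many compact convex pieces $Q$ with nonempty interior. In the interior of $rQ$ the factors $w(u'\eta)$ are constant. Freezing them at these values turns $g\Lambda$ into an entire function $F_Q$ of $\eta$. For complex arguments,

$$|\beta_u(\eta)|\le e^{|\operatorname{Im}\eta|^2/2},\qquad|e^{Ct-t^2/2}|\le e^{C^2/2+(\operatorname{Im}t)^2/2},\qquad|g(\eta)|\le e^{|\operatorname{Re}\eta|^2/2}.$$

Hence $|F_Q(\eta)|\le Me^{|\eta|^2/2}$, with $M$ independent of $\zeta$. Since $\Lambda\ge0$, Lemma A.2 gives, for large $r$,

$$\max_Q\sup_{rQ}(|F_Q|+|\nabla F_Q|)\le r^\ell\Bigl\{\int_{rB}g\Lambda+e^{-r^N}\Bigr\}. \tag{A.7}$$

Almost every $\xi\in u^\perp\cap rB$ lies on no other hyperplane of the arrangement. Such a point belongs to two pieces $rQ_+$ and $rQ_-$, on the positive and negative sides of $u^\perp$. With $m_{-u}=0$ if $-u\notin U$, we have

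$$(F_{Q_+}-F_{Q_-})(\xi+tu)=(1+b)\,g(\xi)\,e^{-at^2/2}\bigl\{m_ue^{Ct}\beta_u(\xi)-m_{-u}e^{-Ct}\beta_{-u}(\xi)\bigr\}.$$

Add the value at $t=0$ to $C^{-1}$ times the derivative at $t=0$. The result is $2(1+b)m_ug(\xi)\beta_u(\xi)$. Thus $m_ug(\xi)|\beta_u(\xi)|$ is at most $K$ times the left side of (A.7). Substituting in (A.6),

$$\int_{rB}g(\Lambda-\Delta_W)\le Kr^{\ell+d}e^{-ar^2/4}\Bigl\{\int_{rB}g\Lambda+e^{-r^N}\Bigr\}.$$

For large $r$ the factor in front of the braces is at most $1/2$, and (A.5) follows. □

PROOF OF THEOREM 4.2. By Theorem 4.1 we may assume $C\le C_b$. Take $W=\{0\}$, so that $\Delta_W=0$. Letting $r\to\infty$ in (A.5) shows that $\Lambda=0$ a.e. Now use (A.4). □

PROOF OF THEOREM 4.4. If $\dim W\le1$, Theorem 4.2 applies. So let $\dim W=p+1$ with $1\le p\le4$. Here $a=1$ and $g=1$. On $W$ we use the method of Blyth (1951), with a Cauchy–Schwarz step as in Brown and Hwang (1982).

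For small $\varepsilon,\rho>0$ let

$$h(x)=(1+x)^{-\varepsilon}e^{-\rho x},\qquad x\ge0.$$

This function is decreasing and convex, and $|h'|\le(\varepsilon+\rho)h$.

Fix a unit vector $u\in W$ and fix $\eta$. Write $x_W=y+su$ with $y\perp u$. Let $\bar\delta_u(y,s)$ be the expectation of $\delta_u$ over $X_{W^\perp}$. Because the sign of $\delta_u$ is determined by $s$, the function $|\bar\delta_u|$ is the corresponding expectation of $|\delta_u|$. With $Y\sim N_p(y,I)$,

$$\int_Ww(u'\zeta)\beta_u(\zeta,\eta)h(|\zeta|^2)\,d\zeta=\iint\bar\delta_u(y,s)\,G_h(y,s)\,ds\,dy,$$

where

$$G_h(y,s)=\int w(t)\varphi(s-t)\,Eh(|Y|^2+t^2)\,dt.$$

Put $H_0(y)=Eh(|Y|^2)$ and $H_1(y)=E|h'(|Y|^2)|$. Convexity gives

$$|G_h(y,s)-H_0(y)G(s)|\le(1+s^2)H_1(y).$$

Since $tw(t)\ge0$, the ratio $G_h(y,s)/\varphi(s)$ is strictly increasing in $s$. Also $G(C)=0$, $G'(C)>0$ and $H_1/H_0\le\varepsilon+\rho$. So for small $\varepsilon$ and $\rho$, the function $G_h(y,\cdot)$ has exactly one zero, at distance at most $KH_1/H_0$ from $C$.

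Between that zero and $C$ we have $|G_h|\le KH_1$. Elsewhere $\bar\delta_uG_h=-|\bar\delta_uG_h|$, by (A.1). Therefore

$$\iint\bar\delta_uG_h\le-\iint|\bar\delta_uG_h|+K\int\frac{H_1^2}{H_0}\,dy. \tag{A.8}$$

By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\int\frac{H_1^2}{H_0}\,dy\le\int_{\mathbb R^p}\frac{h'(|y|^2)^2}{h(|y|^2)}\,dy\le2\varepsilon^2\int(1+|y|^2)^{-2-\varepsilon}dy+2\rho^2\int|y|^{-2\varepsilon}e^{-\rho|y|^2}dy.$$

Because $p\le4$, the right side is at most $K(\varepsilon+\rho^\varepsilon)$.

Multiply (A.5) by $h(|\zeta|^2)$, integrate over $W$, and apply (A.8). Since $\int_Wh(|\zeta|^2)\,d\zeta\le K\rho^{-5/2}$, we get

$$\frac12\int_{rB}\int_W\Lambda h\,d\zeta\,d\eta+\int_{rB}\int\Bigl(\iint|\bar\delta_uG_h|\Bigr)m_W(du)\,d\eta\le Kr^d(\varepsilon+\rho^\varepsilon)+K\rho^{-5/2}e^{-r^N}.$$

Choose $\varepsilon=r^{-d-1}$, $\rho=\exp(-r^{d+2})$ and $N=d+3$. Then $\rho^\varepsilon=e^{-r}$, and the right side tends to $0$ as $r\to\infty$. At the same time $h\to1$ and $G_h(y,s)\to G(s)$ pointwise.

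By Fatou's lemma, $\Lambda=0$ a.e., and $\delta_u=0$ a.e. for $m_W$-almost every $u$. Equation (A.4) takes care of $u\in U$. □

### A.2. Proofs of Theorems 5.1 and 5.2

Throughout this subsection $0<C\le C_b$, so $b<1$.

For Theorem 5.1 we may assume $m=\sum\sigma_{V_j}$. Indeed, suppose $\psi$ is better than $\psi^C$ for that family. Let $f\le1$ be the density of $\tau\sum\sigma_{V_j}$ with respect to $m$. Then $\psi^C_u+f(u)(\psi_u-\psi_u^C)$ is a procedure, and its gain for $m$ is $\tau$ times the gain of $\psi$.

As in Stein (1956), we perturb the given procedure slightly and compare first and second order terms. Put

$$W=V_1\oplus\dots\oplus V_n,\qquad r_j=|\theta_{V_j}|,\qquad\lambda=\sum r_j^2.$$

For a unit vector $u\in V_j$, reject $H_u$ when

$$u'X>C+\kappa e_j.$$

Here $e_j$ is a bounded function of $v_j=|P_uX_{V_j}|^2$ and $v=|P_uX_W|^2$, and $\kappa\sup|e_j|\le1$.

Let $u$ have distribution $\sigma_{V_j}$ and put $T=|u'\theta|$. Then $T$ is distributed as $r_jS$, where $S$ has density

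$$\omega_j(1-s^2)^{\nu_j}\quad\text{on }(0,1),\qquad\nu_j=(d_j-3)/2,$$

and $\omega_j$ is the normalizing constant. Given $u$, the variables $u'X$, $v_j$ and $v-v_j$ are independent. The last two are noncentral chi-square, with noncentralities $r_j^2-T^2$ and $\lambda-r_j^2$. A bar denotes expectation given $u$.

If $r_j>0$, pairing $u$ with $-u$ shows that the gain from the $j$th family is

$$\Delta_j=\frac12E\int_0^{\kappa e_j}\{\varphi(C+s+T)-b\varphi(C+s-T)\}\,ds.$$

Define $q(t)=\varphi(C+t)-b\varphi(C-t)$. By Taylor's theorem,

$$\Delta_j\ge\frac\kappa2E\{q(T)\,\bar e_j\}-K\kappa^2E\bigl\{e^{-T^2/4}\,\overline{e_j^2}\bigr\}, \tag{A.9}$$

where $K$ depends only on $b$ and $C$.

If $r_j=0$, the gain is $E\int_0^{\kappa e_j}\varphi(C+s)\,ds$. Since $\varphi(C)\ge q(0)/2$, inequality (A.9) remains true provided $\bar e_j\ge0$. This condition will hold in all our constructions.

We need three elementary facts. In the first two the index $j$ is omitted.

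*Signs.* The function $q(t)=\varphi(C+t)(1-be^{2Ct})$ is first positive and then negative on $[0,\infty)$, and $\int_0^\infty q=-G(C)\ge0$. Hence

$$J(t)=\int_0^tq>0\qquad\text{for all }t>0.$$

If $\Psi$ is absolutely continuous and $\Psi(0)=0$, integration by parts gives

$$\int_0^rq(t)\Psi(r^2-t^2)\,dt=\int_0^r2tJ(t)\Psi'(r^2-t^2)\,dt. \tag{A.10}$$

Taking $\Psi(x)=x^{\nu+1}$, we find

$$E\{q(T)(r^2-T^2)\}>0\qquad\text{for }r>0. \tag{A.11}$$

The same argument applies to any integrable continuous function with the sign pattern of $q$ and a nonnegative integral.

*Large $r$.* Let $f$ be continuous with $|f(t)|\le Ke^{-t^2/16}$, and let $\gamma\ge0$. Expand $(1-t^2/r^2)^{\nu+\gamma}$ on $t\le r/2$. The remaining range contributes an exponentially small amount. As $r\to\infty$,

$$E\{f(T)(r^2-T^2)^\gamma\}=\omega r^{2\gamma-1}\Bigl\{\int_0^\infty f-\frac{\nu+\gamma}{r^2}\int_0^\infty t^2f+O(r^{-4})\Bigr\}. \tag{A.12}$$

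The left side is continuous in $r\ge0$. In particular, $E|f(T)|\le K/(1+r)$.

*Unbiased estimators.* Let $v$ be chi-square with $p$ degrees of freedom and noncentrality $x$. Then

$$Ee^{-sv}=(1+2s)^{-p/2}e^{-sx/(1+2s)}. \tag{A.13}$$

So for $0\le s\le1/4$, the statistic $(1-2s)^{-p/2}e^{-sv/(1-2s)}$ has expectation $e^{-sx}$. Differentiating in $s$, we obtain for $i=0,1,2$:

$$x^ie^{-sx}\text{ has an unbiased estimator of modulus at most }K(1+v)^ie^{-sv}. \tag{A.14}$$

The estimator is continuous in $(s,v)$, and $K$ does not depend on $s$.

PROOF OF THEOREM 5.1(a). It suffices to treat $n=1$. Since $C<C_b$, we have $\int_0^\infty q>0$. Choose $s\in(0,1/8]$ so small that $\tilde q(t)=q(t)e^{st^2}$ also has a positive integral.

By (A.11) and (A.12) applied to $\tilde q$, the function $E\{\tilde q(T)(r^2-T^2)\}$ is positive for $r>0$ and tends to infinity. The function $E\tilde q(T)$ is bounded, continuous and positive at $r=0$. Hence for some $\rho>0$,

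$$E\{\tilde q(T)(r^2-T^2+\rho)\}\ge c\qquad\text{for all }r\ge0.$$

By (A.14) there is a function $e$ such that

$$\bar e=(r^2-T^2+\rho)\,e^{-s(r^2-T^2)},\qquad|e|\le K(1+v)\exp(-sv).$$

Then $E\{q(T)\bar e\}\ge c\exp(-sr^2)$. Also $e^2\le K\exp(-3sv/2)$. Since $s\le1/8$, (A.13) gives

$$\overline{e^2}\le K\exp\{-s(r^2-T^2)\}.$$

Now (A.9) yields $\Delta\ge(c\kappa-K\kappa^2)\exp(-sr^2)$, which is positive for small $\kappa$. □

PROOF OF THEOREM 5.1(b). Now $\int_0^\infty q=0$. Put

$$N_j=-\frac{\omega_j}2\int_0^\infty t^2q(t)\,dt=\omega_j\int_0^\infty tJ(t)\,dt>0.$$

For the $j$th family, (A.12) becomes

$$E\{q(T)(r_j^2-T^2)^\gamma\}=(d_j-3+2\gamma)N_jr_j^{2\gamma-3}+O(r_j^{2\gamma-5}). \tag{A.15}$$

The exponent $\gamma=3/2$ gives the limit $d_jN_j$. This is what will make the dimensions add. Set $\varepsilon=1/(4n+10)$.

*Step 1: a function for each family.* Let

$$\alpha_0(x)=\pi^{-1/2}x^2\int_0^{1/8}s^{-1/2}e^{-sx}\,ds.$$

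The difference $\alpha_0(x)-x^{3/2}$ is bounded on $[0,\infty)$. By (A.15),

$$E\{q(T)\alpha_0(r_j^2-T^2)\}\to d_jN_j\qquad\text{as }r_j\to\infty.$$

By (A.11) and (A.15), $E\{q(T)(r_j^2-T^2)\}$ is positive for $r_j>0$ and asymptotic to $(d_j-1)N_j/r_j$. The function $Eq(T)$ is positive at $r_j=0$ and is $O(r_j^{-3})$. So for some $\rho_j>0$,

$$E\{q(T)(r_j^2-T^2+\rho_j)\}>0\qquad\text{for all }r_j\ge0.$$

Put $\alpha_j(x)=\alpha_0(x)+M_j(x+\rho_j)$. By continuity and compactness, a sufficiently large $M_j$ gives

$$E\{q(T)\alpha_j(r_j^2-T^2)\}\ge(d_j-\varepsilon)N_j\qquad\text{for all }r_j\ge0. \tag{A.16}$$

Apply (A.12) with $f=t^2q$. It shows that $E\{T^2q(T)\alpha_j(r_j^2-T^2)\}=-2N_jr_j^2+O(r_j)$. Therefore

$$E\{T^2q(T)\alpha_j(r_j^2-T^2)\}\ge-(2+\varepsilon)N_jr_j^2-K. \tag{A.17}$$

Since $0\le\alpha_j(x)\le K(1+x)^{3/2}$, we also have

$$E\{T^4e^{T^2/8}|q(T)|\,\alpha_j(r_j^2-T^2)\}\le K(1+r_j^2). \tag{A.18}$$

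*Step 2: the perturbation.* For $s_0\in(0,1/8]$, to be chosen below, define

$$F_i(x)=\int_0^{s_0}s^{3/2+i}e^{-sx}\,ds,\qquad i=0,1,2.$$

We choose $e_j$ so that

$$\bar e_j=N_j^{-1}\,\alpha_j(r_j^2-T^2)\,F_0(\lambda-T^2)\ge0.$$

To see that this is possible, put $x=r_j^2-T^2$ and $x'=\lambda-r_j^2$. The right side is a mixture of products $x^ie^{-(s+s')x}\cdot e^{-sx'}$, with $i\le2$ and $s,s'\le1/8$. Apply (A.14) to the independent variables $v_j$ and $v-v_j$, multiply the two estimators, and integrate against the mixing measure. The resulting $e_j$ satisfies

$$|e_j|\le K\Bigl\{(1+v_j)^2\int_0^{1/8}s^{-1/2}e^{-sv_j}ds+1+v_j\Bigr\}F_0(v)\le K(1+v_j)^{3/2}(1+v)^{-5/2}. \tag{A.19}$$

In particular $e_j$ is bounded, since $v_j\le v$.

*Step 3: the first order term.* We have $0\le e^{sT^2}-1-sT^2\le s^2T^4e^{T^2/8}$ for $s\le s_0$. Hence

$$0\le F_0(\lambda-T^2)-F_0(\lambda)-T^2F_1(\lambda)\le T^4e^{T^2/8}F_2(\lambda).$$

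Use (A.16)–(A.18) and sum over $j$. With each $F_i$ evaluated at $\lambda$,

$$\sum_jE\{q(T)\bar e_j\}\ge(D-n\varepsilon)F_0-(2+\varepsilon)\lambda F_1-KF_1-K(1+\lambda)F_2,$$

where $K$ does not depend on $s_0$. Integration by parts gives $\lambda F_1\le\frac52F_0$. Also $F_1\le s_0F_0$ and $F_2\le s_0F_1$. The right side is therefore at least

$$\bigl\{D-5-(n+\tfrac52)\varepsilon-Ks_0\bigr\}F_0(\lambda).$$

Here $D-5\ge1$ and $(n+\frac52)\varepsilon=\frac14$. Fix $s_0$ so that $Ks_0\le\frac14$. Then

$$\sum_jE\{q(T)\bar e_j\}\ge\tfrac12F_0(\lambda)\ge c(1+\lambda)^{-5/2}. \tag{A.20}$$

*Step 4: the second order term.* By (A.19),

$$e_j^2\le K(1+v_j)^{1/2}(1+v)^{-5/2}.$$

Let $Y=P_u(X-\theta)_W$, which is standard normal on a space of dimension $D-1$. We have

$$1+v_j\le2(1+r_j^2)(1+|Y|^2),\qquad1+\lambda\le2(1+T^2)(1+v)(1+|Y|^2).$$

Consequently

$$\overline{e_j^2}\le K(1+r_j)(1+T^2)^{5/2}(1+\lambda)^{-5/2}.$$

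By (A.12), $E\{e^{-T^2/4}(1+T^2)^{5/2}\}\le K/(1+r_j)$. Combining these bounds with (A.9) and (A.20),

$$\Delta(\theta)\ge(c\kappa-K\kappa^2)(1+\lambda)^{-5/2}.$$

This is positive for every $\theta$ once $\kappa$ is small. □

PROOF OF THEOREM 5.2. In this proof $c$ and $K$ depend only on $b$ and $C$. Take $n=1$, $e=d/(d+v)$, $\nu=(d-3)/2$, $r=|\theta|$ and $\kappa\le1$. We regard $\bar e$ and $\overline{e^2}$ as functions of the noncentrality $x$.

Represent $(d+v)^{-1}$ and $(d+v)^{-2}$ as Laplace integrals in $s$, use (A.13) with $p=d-1$, and substitute $y=s/(1+2s)$. This gives

$$\bar e(x)=d\int_0^{1/2}f(y)\exp(-xy)\,dy,\qquad\overline{e^2}(x)=d^2\int_0^{1/2}s\,f(y)\exp(-xy)\,dy,$$

where $s=y/(1-2y)$ and $f(y)=(1-2y)^{(d-5)/2}\exp(-ds)$.

Since $f$ is decreasing, the change of variable $y\mapsto xy$ shows that $x\bar e(x)$ is increasing. Since $s=y(1+2s)\le y\exp(2s)$, we have $sf(y)\le y\exp\{-(d-2)y\}$. Hence, at $x=r^2-t^2$,

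$$\overline{e^2}(x)\le\frac{d^2}{(d-2+x)^2}\le\frac{d^2(2+t^2)^2}{(d+r^2)^2},\qquad\bar e(x)\ge\frac d{2(d+r^2)}. \tag{A.21}$$

The last inequality follows from Jensen's inequality.

At $\theta=0$ the gain is at least $\kappa\varphi(C+1)\bar e(0)\ge c\kappa$. So let $r>0$. The density of $T$ is $\omega r^{-2\nu-1}x^\nu$, and $\omega\ge c\sqrt d$ because $1/\omega\le\int_0^\infty\exp(-\nu s^2)\,ds$. Put $\ell=r/\sqrt{d+r^2}$.

Apply (A.10) to $\Psi(x)=x^\nu\bar e(x)$. Since $x\bar e(x)$ is increasing,

$$2\Psi'(x)\ge(d-5)x^{\nu-1}\bar e(x).$$

For $t\le\ell$ we have $t\le1$ and $t^2/r^2\le1/d$. On this range $J(t)\ge ct$ and $x^{\nu-1}\ge r^{2\nu-2}/2$. The integrand on the right of (A.10) is nonnegative, so we may restrict it to $t\le\ell$. Using (A.21) and $d-5\ge d/6$,

$$\int_0^rq(t)\,x^\nu\,\bar e(x)\,dt\ge\frac{c\,d^2r^{2\nu-2}\ell^3}{d+r^2}=\frac{c\,d^2r^{2\nu}\ell}{(d+r^2)^2}.$$

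On the other hand, $x^\nu\le r^{2\nu}\exp(-\nu t^2/r^2)$ and $\nu\ge d/4$. Thus

$$\int_0^r\exp(-t^2/4)\,x^\nu\,\overline{e^2}(x)\,dt\le\frac{Kd^2r^{2\nu}}{(d+r^2)^2}\int_0^\infty\exp\Bigl(-\frac{t^2}8-\frac{dt^2}{4r^2}\Bigr)dt\le\frac{Kd^2r^{2\nu}\ell}{(d+r^2)^2}.$$

Insert these two bounds in (A.9). For $\kappa$ small enough, depending only on $b$ and $C$,

$$\Delta(\theta)\ge\frac{c\,\kappa\,\omega\,d^2\ell}{r(d+r^2)^2}\ge c\,\kappa\,(1+r^2/d)^{-5/2}.\qquad\square$$
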